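# Exponential lower bounds for concave minimization and other descent methods for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract** If the interval matrix $[A-I,A+I]$ is regular, then the concave program associated with the absolute value equation (AVE) $Ax-b=|x|$ has no spurious local minima. We show that descent can still take exponentially long, even if the merit function is fitted to $A$. We consider all functions of the residual with bounded level sets, and all continuous separable merit functions. For every even $n\ge 12$, we construct one matrix $A$ of order $n$, with $[A-I,A+I]$ regular, that has the following property. For each such merit function there are a right-hand side and a starting point from which every polygonal path to the solution within the initial level set has at least $2^{n/2-3}$ segments. For weighted concave minimization, we give a single AVE that has an exponentially bad starting point for every choice of positive weights, even if moves to adjacent vertices are allowed. On a related AVE, the algorithm of Zamani and Hladík needs exponentially many iterations from the origin.

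**Keywords** Absolute value equation · Concave minimization · Merit function · Lower bound · Linear complementarity problem

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for a vector $x$ with

$$Ax-b=|x|. \tag{AVE}$$

The problem is NP-hard [11]. It has exactly one solution $x^\star$ for every $b$ precisely when $[A-I,A+I]$ is regular [18], and we deal with this case only.

Many methods for (AVE) decrease a merit function built from the residual $r(x)=Ax-b-|x|$. Concave minimization methods work on the polyhedron $S=\{x: r(x)\ge 0\}$ and solve

$$\min\ f_w(x)=w^Tr(x)\quad\text{s.t.}\quad (A+I)x\ge b,\ \ (A-I)x\ge b, \tag{1}$$

where $w>0$. Mangasarian [12] introduced this approach with $w=e$. Zamani and Hladík [19] proved that, under regularity, every local minimum of his program is global. They derived a finite algorithm, but no polynomial bound on its number of steps. They also showed that weights matter: if $\rho(|A^{-1}|)<\frac12$, then one suitably weighted linear program solves (AVE). This raises the question whether every regular AVE admits fast descent once the merit function is fitted to the matrix.

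Known lower bounds do not answer it. Particular pivoting rules are exponential on the examples of Murty [15], Fathi [6], and Chen and Xia [3]. For the damped Newton method of Harker and Pang, a linear lower bound is given in [4]. The matrices in these examples are triangular or positive definite. They become monotone after diagonal scaling [5], and so they admit a convex merit function.

The closest result is due to Jarre [9]. He proved that polygonal descent paths for Nesterov's smooth Chebyshev–Rosenbrock function have exponentially many segments. That result concerns one fixed function, and the underlying equations are again triangular. In linear programming, segments are counted in [1] to bound interior point methods, and Black [2] gave a bound for the steepest edge rule that holds for all norms.

We answer the question in the negative. We borrow the folding recursion $t\mapsto 2|t|-1$ from the nonsmooth version of Nesterov's function [8]. The new ingredient is a coupling of two such recursions that preserves regularity and lets either one drive the other. Cyclic matrices were used earlier for other purposes, by Morris [14] against randomized pivoting and by E.-Nagy and Végh [5] to obtain a large handicap under all scalings.

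Section 2 gives the construction. In Sect. 3, we prove the bound $2^{n/2-3}$ for paths that stay in the initial level set, and for Newton methods with arbitrary damping. There, the right-hand side and the starting point depend on the merit function. In Sect. 4, we treat program (1) with one right-hand side for all weights, and then the algorithm of [19]. Section 5 shows that the dependence on the merit function cannot be removed. All results concern methods that keep their merit function fixed. They make no claim about the complexity of the problem itself.

**Notation** We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $\rho(\cdot)$ for the spectral radius. The letter $D$ stands for a diagonal matrix with entries in $[-1,1]$. Thus $[A-I,A+I]$ is regular if all matrices $A-D$ are nonsingular, or equivalently, if $|Ah|\le|h|$ implies $h=0$. We then call the AVE regular. In this case $\phi(x)=Ax-|x|$ is a homeomorphism of $\mathbb R^n$; see Lemma 1 in [19].

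## 2 A class of regular AVEs

Fix $m\ge4$ and put $n=2m+4$, $N=2^m$, $H=N^4$ and $L=N^{-7}$. Note that

$$9N^2HL\le 1. \tag{2}$$

We split $x=(u,v)$ into two blocks, each indexed by $0,\dots,m+1$. In Sects. 2–4, the matrix $A$ is given by

$$Ax=\big(F(u,v_0),\,F(v,-u_0)\big),\qquad F(u,t)=\Big(\frac{u_1}{2},\dots,\frac{u_m}{2},\ u_{m+1}-2Nu_0,\ \frac{2t-(H+L)u_{m+1}}{H-L}\Big). \tag{3}$$

It has $n+4$ nonzero entries, each of $O(n)$ bits. The indices $0,\dots,m-1$ of either block are called *folding indices*.

The idea is as follows. For suitable $b$, the folding equations make $u_m$ a rapidly oscillating function of $u_0$. The next equation makes $u_{m+1}$ an increasing function of $u_0$. The last one passes $u_{m+1}$ to the other block with slope $H$ or $L$, according to its sign. Any merit function tolerates the largest folding residual in one of the two blocks. We use that block to push the other one through its oscillations.

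**Lemma 1** *The interval matrix $[A-I,A+I]$ is regular. Moreover, let $(A-D)h=(s,s')$, where $D=\operatorname{diag}(d,d')$ and $h=(u,v)$. Put $\beta=(H-L)/2$ and*

$$\lambda=\tfrac{H+L}{2}+\beta d_{m+1},\qquad \gamma=\lambda N(2+d_0\cdots d_m),\qquad \kappa=\lambda\sum_{j=0}^m2^{m-j}d_{j+1}\cdots d_m\,s_j+\beta s_{m+1}.$$

*Define $\lambda',\gamma',\kappa'$ from $d',s'$ in the same way. Then*

$$(1+\gamma\gamma')v_0=\kappa-\gamma\kappa',\qquad -(1+\gamma\gamma')u_0=\kappa'+\gamma'\kappa. \tag{4}$$

*Proof* The rows of the first block read

$$u_{j+1}=2(d_ju_j+s_j)\ \ (j<m),\qquad u_{m+1}=2Nu_0+d_mu_m+s_m,\qquad v_0=\lambda u_{m+1}+\beta s_{m+1}.$$

Substitution gives $v_0=\gamma u_0+\kappa$. Likewise $-u_0=\gamma'v_0+\kappa'$, and (4) follows. Since $\lambda,\lambda'\in[L,H]$, we have $\gamma,\gamma'>0$. If $s=s'=0$, then (4) yields $u_0=v_0=0$, and the recursions yield $h=0$. □

The next lemma describes a winding corridor. We state it for the block $v$; it holds equally for $u$.

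**Lemma 2** *Let $\sigma>0$, and let $b_j=-\sigma/2$ for all folding indices $j$ of the block $v$. Consider a polygonal path on which $|r_j(x)|\le\sigma/(2N)$ for these indices.*

(i) *At every point of the path with $|v_0|\le\sigma$, we have $|v_j|\le2\sigma$ for $j=0,\dots,m$.*

(ii) *If $v_0$ takes the value $0$ and one of the values $\pm\sigma$ on the path, then the path has at least $2^{m-1}$ segments.*

*Proof* Let $T(t)=2|t|-\sigma$. On the path, $|v_{j+1}-T(v_j)|\le\sigma/N$ for $j<m$. As $T$ is 2-Lipschitz, its iterates satisfy

$$|v_j-T^j(v_0)|\le(2^j-1)\sigma/N<\sigma,\qquad j=0,\dots,m.$$

This proves (i), because $T$ maps $[-\sigma,\sigma]$ to itself.

By induction on $m$, the function $T^m$ takes the values $\sigma$ and $-\sigma$ alternately at the points $k\sigma/2^{m-1}$, where $k$ is an integer with $|k|\le2^{m-1}$. In case (ii), the coordinate $v_0$ passes in order through $2^{m-1}+1$ consecutive such points. At those moments $v_m$ is nonzero and alternates in sign. Since $v_m$ is monotone on each segment, there are at least $2^{m-1}$ segments. □

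Now we show that a residual in one block can force a long move in the other. The residuals at the four non-folding indices are unrestricted.

**Lemma 3** *Let $\delta>0$ and $\sigma=2N^3\delta$. Let $r^0\in\mathbb R^n$ satisfy $|r^0_j|\le\delta$ for all folding indices $j$, and $|r^0_i|\ge\delta/2$ for a folding index $i$ of the block $u$. Then there are $b$ and $x^0$ such that $r(x^0)=r^0$, $b_j=-\sigma/2$ for all folding indices $j$ of the block $v$, and*

$$v^0_0=0,\qquad |v_0^\star|\ge2\sigma.$$

*If $r^0$ is a multiple of $e_i$, then $x^0_i$ can be prescribed arbitrarily. The same holds with the blocks exchanged.*

*Proof* Write $r^0=(s,s')$. With $\kappa$ and $\gamma$ as in Lemma 1 and $d_{m+1}=1$, consider

$$P(d_0,\dots,d_m)=\kappa-\gamma\,(Ls'_m+\beta s'_{m+1}).$$

This polynomial is affine in each variable. Its coefficient at the monomial $d_{i+1}\cdots d_m$ is $H2^{m-i}s_i$, which has modulus at least $H\delta$. The coefficient equals the average of $d_{i+1}\cdots d_mP(d)$ over all sign vectors. Hence we can fix $d_0,\dots,d_m\in\{\pm1\}$ with $|P(d)|\ge H\delta$.

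Choose $R>\max_D\|(A-D)^{-1}r^0\|_\infty$ and define $x^0$ by

$$u^0=Rd,\qquad v^0_0=0,\qquad v^0_{j+1}=2|v^0_j|-\sigma+2s'_j\ \ (j<m),\qquad v^0_{m+1}=-R.$$

Put $b=\phi(x^0)-r^0$. Then $r(x^0)=r^0$, and the folding entries of $b$ in the block $v$ equal $-\sigma/2$.

Let $h=x^0-x^\star$. We have $|x^0|-|x^\star|=Dh$ for some $D$, so $(A-D)h=r^0$ and $\|h\|_\infty<R$. Thus $x^\star$ and $x^0$ have the same sign wherever $|x_j^0|=R$. We may therefore take $D=\operatorname{diag}(d,d')$ with the chosen $d$ and with $d'_{m+1}=-1$.

It follows that $\lambda=H$ and $\lambda'=L$. By (2), we obtain $\gamma\gamma'\le1$ and

$$|\kappa-\gamma\kappa'-P(d)|\le 3NH\cdot L\sum_{j<m}2^{m-j}\delta\le6N^2HL\delta\le\delta.$$

Now (4) gives $|v_0^\star|\ge(H-1)\delta/2\ge2\sigma$.

If $r^0$ is a multiple of $e_i$, take $u_j^0=R$ for $j\ne i$ and let $u_i^0$ be arbitrary. Then $d_j=1$ for $j\neq i$, so $\kappa=H2^{m-i}s_i$ and $\kappa'=0$. The same bound follows.

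To exchange the blocks, use the second identity in (4). It differs from the first only in signs, which play no role above. □

## 3 Descent methods

We consider merit functions $\Theta$ of two types.

(a) $\Theta(x)=\Psi(r(x))$, where $\Psi:\mathbb R^n\to[0,\infty]$ is finite on the nonnegative orthant and has bounded level sets.

(b) $\Theta(x)=\sum_j\varphi_j(x_j,r_j(x))$, where $\varphi_j(t,s)\ge0$ vanishes exactly for $s=0$. Each $\varphi_j$ is either continuous on $\mathbb R^2$, or continuous for $s\ge0$ and equal to $\infty$ for $s<0$.

The functions $\Psi$ and $\varphi_j$ may depend on $A$ in any way. The value $\infty$ serves to model methods that stay in $S$.

Type (a) contains $f_w$ and every norm of the residual, and so it allows any nonsingular preconditioner. For type (b), consider the slacks $z^\pm=(A\pm I)x-b$. They satisfy $z_j^\pm=r_j+|x_j|\pm x_j$ and $r=\min(z^+,z^-)$. Hence type (b) contains the complementarity gap $\sum_jz_j^+z_j^-$ on $S$ and the Fischer–Burmeister merit function [7], under all positive scalings of the slacks.

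A *descent path* from $x^0$ is a polygonal path from $x^0$ to $x^\star$ on which $\Theta(x)\le\Theta(x^0)$. We do not require monotonicity, and we do not restrict how the directions are found.

**Theorem 1** *Let $A$ be the matrix (3). For every merit function of type (a) or (b), there are $b$ and $x^0$ with $\Theta(x^0)<\infty$ such that every descent path from $x^0$ has at least $2^{m-1}=2^{n/2-3}$ segments. If $\Theta$ is a norm of the residual, the bound holds even for paths on which $\Theta(x)\le4^m\,\Theta(x^0)$.*

*Proof* (a) The set $C=\{r:\Psi(r)\le\Psi(e)\}$ is bounded and contains $e$. Let $\delta$ be the supremum of $|r_j|$ over $r\in C$ and all folding indices $j$, so that $1\le\delta<\infty$. Choose $r^0\in C$ and a folding index $i$ with $|r_i^0|\ge\delta/2$. Say that $i$ belongs to the block $u$; the other case is the same. Take $b$, $x^0$ and $\sigma$ from Lemma 3.

On a descent path the residual stays in $C$, so its folding entries have modulus at most $\delta$. For a norm and the relaxed condition, they have modulus at most $4^m\delta=\sigma/(2N)$. The coordinate $v_0$ moves from $0$ to a value of modulus at least $2\sigma$. Lemma 2(ii) gives the bound.

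(b) For $\tau>0$, let

$$\alpha(\tau)=\min\{\varphi_j(t,s):\ j\text{ folding},\ |t|\le4N^3\tau,\ |s|=\tau\}.$$

The minimum is attained, positive and finite. Since $\alpha(\tau)\le\varphi_j(0,\tau)\to0$ as $\tau\to0$, there is $\delta>0$ with $\alpha(\delta/2)<\alpha(\delta)$.

Let $\alpha(\delta/2)=\varphi_i(\hat t,\hat s)$ with $|\hat s|=\delta/2$, and say that $i$ belongs to the block $u$. Apply Lemma 3 with $r^0=\hat se_i$ and $x_i^0=\hat t$. Then $\Theta(x^0)=\alpha(\delta/2)$.

Follow a descent path up to the first point at which either $|v_0|=\sigma$, or $|r_j|=\delta$ for a folding index $j$ of the block $v$. In the second case, Lemma 2(i) gives $|x_j|\le2\sigma=4N^3\delta$. Then $\Theta(x)\ge\alpha(\delta)>\Theta(x^0)$, which is impossible. So the first case occurs, and Lemma 2(ii) applies to this part of the path. □

Note that the proof counts only the segments used before $|v_0|$ reaches $\sigma$. Until then, the error $|v_0-v_0^\star|$ has not even been halved.

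A line search usually tests only the end point of a step, so the step itself may leave the level set. For Newton directions this freedom does not help.

**Corollary 1** *Let $A$ be the matrix (3). For every norm there are $b$ and $x^0$ with the following property. Let each $x^{k+1}$ lie on the segment from $x^k$ to $(A-D_k)^{-1}b$, and suppose that*

$$(A-D_k)x^k-b\le2^m|r(x^k)|,\qquad\|r(x^k)\|\le2^m\|r(x^0)\| \tag{5}$$

*for all $k$. Then $x^k\ne x^\star$ for $k<2^{n/2-3}$.*

*Proof* Take $b$, $x^0$ and $\delta$ from part (a) of the previous proof, and let $j$ be a folding index. At the iterates, $|r_j|\le N\delta$. Since $r_j$ is concave, $r_j\ge-N\delta$ along each step. For a point $x$ of the $k$th step, there is $t\in[0,1]$ with

$$r(x)\le(A-D_k)x-b=(1-t)\big((A-D_k)x^k-b\big)\le N|r(x^k)|.$$

Hence $|r_j|\le N^2\delta=\sigma/(2N)$ on the whole path, and Lemma 2(ii) applies. □

The generalized Newton method [13] uses $D_k=\operatorname{diag}(\operatorname{sign}(x^k))$, for which $(A-D_k)x^k-b=r(x^k)$. Thus the corollary covers every damping rule for it that decreases a fixed norm of the residual.

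It also covers damped Newton steps for the Fischer–Burmeister equations

$$\chi_j:=z_j^++z_j^--\sqrt{(z_j^+)^2+(z_j^-)^2}=0$$

that decrease a weighted sum of the $\chi_j^2$. Indeed, a generalized gradient $(a^+,a^-)$ of $\chi_j$ with respect to the two slacks satisfies $a^\pm\ge0$, $a^++a^-\ge2-\sqrt2$ and $\chi_j=a^+z_j^++a^-z_j^-$. So the Newton point solves $(A-D_k)x=b$, where the $j$th diagonal entry of $D_k$ is $(a^--a^+)/(a^++a^-)$. The $j$th entry of $(A-D_k)x^k-b$ is $\chi_j/(a^++a^-)$. Both conditions in (5) now follow from Tseng's inequalities [17], $(2-\sqrt2)|r_j|\le|\chi_j|\le(2+\sqrt2)|r_j|$.

These results carry over to the linear complementarity problem

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{LCP}$$

Put $M=(A-I)(A+I)^{-1}$ and $q=(M-I)b$. The affine bijection $z=(A+I)x-b$ gives $Mz+q=z^-$ and $\min(z,Mz+q)=r(x)$. For $y=(A+I)h\neq0$, regularity provides an index $j$ with $y_j(My)_j=(Ah)_j^2-h_j^2>0$. Hence $M$ is a P-matrix, and Theorem 1 and Corollary 1 hold for (LCP) with this matrix.

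## 4 Concave minimization

For program (1), we strengthen Theorem 1 in two ways. The weights may depend on $b$, and hence on the solution. Moreover, the method may move along edges of the feasible set, even if $f_w$ is large in their interior.

Put $\Sigma=3NH$. In this section $b=\phi(x^\star)$, where

$$u^\star=(\Sigma,\dots,\Sigma,0),\qquad v^\star=(-1,1,\dots,1,-3N). \tag{6}$$

The folding entries of $b$ equal $-\sigma/2$, with $\sigma=\Sigma$ in the block $u$ and $\sigma=1$ in the block $v$. We call $\sigma$ the *amplitude* of the block.

**Lemma 4** *Let $i$ be a folding index, let $\sigma$ be the amplitude of the other block, and put $\theta=2\sigma/H$. Let $x$ be the point with $r(x)=\theta e_i$. If $i$ belongs to the block $u$, then $v_0\ge0$. If $i$ belongs to the block $v$, then $u_0\le0$.*

*Proof* Put $\xi=\Sigma-u_0$, $\zeta=v_0+1$ and $\psi(t)=\max(Ht,Lt)$. The four non-folding equations read

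$$\begin{aligned}u_{m+1}&=-2N\xi+|u_m|-\Sigma, &\qquad \zeta&=\psi(u_{m+1}),\\ v_{m+1}&=-3N+2N\zeta+|v_m|-1, &\qquad \xi&=\psi(v_{m+1})+3NL.\end{aligned}$$

The folding equations make $|u_m|-\Sigma$ an $N$-Lipschitz function of $\xi$, and $|v_m|-1$ an $N$-Lipschitz function of $\zeta$. At zero, this function equals $2^{m-i}\theta\ge2\theta$ in the block containing $i$, and it vanishes in the other block.

Let $i$ belong to $u$, and suppose that $\zeta<1$. Then $v_{m+1}\le-3N+2N\zeta+N|\zeta|\le0$, so $\xi\le3NL$. Consequently,

$$u_{m+1}\ge2\theta-2N\xi-N|\xi|\ge2\theta-9N^2L.$$

By (2), $\zeta\ge Hu_{m+1}\ge3$, a contradiction.

Let $i$ belong to $v$, and suppose that $\xi<\Sigma$. Then $u_{m+1}\ge-3N\Sigma$, so $\zeta\ge-3NL\Sigma$. Consequently,

$$v_{m+1}\ge2\theta-3N+2N\zeta-N|\zeta|\ge2\theta-3N-9N^2L\Sigma.$$

By (2), $\xi\ge Hv_{m+1}\ge4\Sigma-\Sigma-\Sigma=2\Sigma$, again a contradiction. □

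An edge of $S$ might join distant parts of the corridor. To exclude this, we replace each variable by $p$ copies $x_{j1},\dots,x_{jp}$, where $6\le p\le N$. Let $\bar x\in\mathbb R^n$ be the vector of their means. The *replicated AVE* has order $pn$ and reads

$$(A\bar x-b)_j+2(x_{jk}-\bar x_j)=|x_{jk}|\qquad\text{for all }j,k. \tag{7}$$

Denote its residual by $\tilde r$ and its feasible set by $\tilde S$. With the increasing function $g(t)=2t-|t|$, whose slopes are $1$ and $3$, we have

$$\tilde r_{jk}(x)=r_j(\bar x)+g(x_{jk})-g(\bar x_j). \tag{8}$$

It follows that

$$\min_k\tilde r_{jk}(x)\le r_j(\bar x)\le\max_k\tilde r_{jk}(x),\qquad|x_{jk}-\bar x_j|\le|\tilde r_{jk}(x)-r_j(\bar x)|. \tag{9}$$

**Lemma 5** *The replicated AVE is regular, and its solution is $x_{jk}=x^\star_j$. If $x$ and $x'$ lie in a face of $\tilde S$ of dimension at most $p-5$, then there is no $j$ such that $x_{jk}x'_{jk}<0$ for all $k$.*

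*Proof* Suppose that $(A\bar h)_j+2(h_{jk}-\bar h_j)=d_{jk}h_{jk}$ with $|d_{jk}|\le1$. Then $(2-d_{jk})h_{jk}$ does not depend on $k$, so all copies of index $j$ have the same sign. Averaging over $k$ gives $|A\bar h|\le|\bar h|$. Hence $\bar h=0$, and so $h=0$. This proves regularity. The solution is verified by substitution.

Let $G$ be a face containing $x$ and $x'$. Call a constraint *tight* if it is active on all of $G$. The tight constraints have rank $pn-\dim G$. With $c_l=(A\bar x-b)_l-2\bar x_l$, the constraints of index $l$ are

$$c_l+x_{lk}\ge0,\qquad c_l+3x_{lk}\ge0,\qquad k=1,\dots,p.$$

They have rank at most $p+1$. If the tight ones have rank $p+1$, then every copy has a tight constraint and some copy has two. This forces $c_l=0$ and $x_{lk}=0$ for all $k$, whence $\bar x_l=r_l(\bar x)=0$.

At most four indices $l$ have this last property. Indeed, $\bar x=(u,v)$ lies in $S$ by (9). If a folding index $l$ of the block $v$ has the property, then $v_{l+1}=-\sigma$. The inequalities $v_{j+1}\ge2|v_j|-\sigma$ then give $|v_j|\ge\sigma$ for $l<j\le m$. So the property holds for at most one of the indices $0,\dots,m$, and possibly for $m+1$. The same is true for the block $u$.

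Now suppose that $x_{jk}x'_{jk}<0$ for all $k$. A tight constraint of the copy $(j,k)$ would force $x_{jk}\ge0$ on all of $G$ or $x_{jk}\le0$ on all of $G$. So no constraint of index $j$ is tight. The total rank is then at most $(n-1)p+4$, and $\dim G\ge p-4$. □

For weights $w>0$, let $f_w=w^T\tilde r$. A *descent sequence* is a finite sequence of points in $\{x\in\tilde S:f_w(x)\le f_w(x^0)\}$ that leads from $x^0$ to the solution. Each of its moves must be of one of two kinds:

- the segment between the two points stays in this level set;
- the two points lie in a common face of $\tilde S$ of dimension at most $p-5$.

For $p=6$, the second kind includes all moves between adjacent vertices of $\tilde S$ that lie in the level set.

**Theorem 2** *Consider the regular AVE (7), with the data (3) and (6). For every $w>0$ there is $x^0\in\tilde S$ such that every descent sequence from $x^0$ has at least $2^{m-1}$ moves.*

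*Proof* Among all copies of folding indices, let $(i,k_0)$ have the least weight. Take $\sigma$, $\theta$ and $x$ from Lemma 4, and define $t$ by $g(t)=g(x_i)-\theta$. Then $0\le x_i-t\le\theta$. Put

$$x^0_{jk}=x_j\ \ (j\ne i),\qquad x^0_{ik}=t\ \ (k\ne k_0),\qquad x^0_{ik_0}=t+p(x_i-t).$$

The mean vector of $x^0$ is $x$. By (8), all residuals of $x^0$ vanish except the one at $(i,k_0)$, which lies between $0$ and $\eta:=3p\theta$. Thus $x^0\in\tilde S$ and $f_w(x^0)\le w_{ik_0}\eta$.

By the choice of $(i,k_0)$, every point $y$ of the level set satisfies $0\le\tilde r_{jk}(y)\le\eta$ for all folding $j$. For these $j$, (9) gives

$$0\le r_j(\bar y)\le\eta,\qquad|y_{jk}-\bar y_j|\le\eta. \tag{10}$$

Join the mean vectors of a descent sequence by segments. We claim that $0\le r_j\le3\eta$ on this path for every folding $j$. For a move of the first kind, this follows from (10).

Consider a move of the second kind from $y$ to $y'$. If $\bar y_j\bar y_j'\ge0$, then $r_j$ is affine on the segment and the claim holds. Otherwise $\min(|\bar y_j|,|\bar y'_j|)\le\eta$, since if both exceeded $\eta$, then by (10) all copies of $j$ would change sign, contrary to Lemma 5. On the segment, the concave function $r_j$ exceeds its linear interpolant by at most $2\min(|\bar y_j|,|\bar y'_j|)\le2\eta$. This proves the claim.

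Finally, $3\eta=18p\sigma/N^4\le\sigma/(2N)$. By Lemma 4 and (6), the first coordinate of the block not containing $i$ passes through $0$ and ends at $\pm\sigma$. Lemma 2(ii) completes the proof. □

We apply the theorem to Algorithm 3 of [19], which we call the ZH algorithm. An iteration at $x^k$ computes a vertex that minimizes

$$\ell_k(x)=w^T\big(Ax-b-\operatorname{diag}(\operatorname{sign}(x^k))\,x\big)$$

over the feasible set. Here $A$ and $b$ denote the data of the AVE being solved, and $w=e$ in [19]. If this leaves the value of $\ell_k$ unchanged, the algorithm moves to the best adjacent vertex, provided that this decreases $f_w$.

We have $\ell_k\ge f_w$, with equality at $x^k$. So, from a feasible point, the linear program makes a move of the first kind, and an iteration consists of at most two moves. Hence, for every choice of weights, the ZH algorithm needs at least $2^{m-2}$ iterations on (7) from some starting point, however ties are broken.

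For the original weights, we can also dispense with the special starting point.

**Theorem 3** *For every $m\ge4$ there is a regular AVE of order $\nu=24(m+2)$, with rational data of polynomial size, that has the following property. The ZH algorithm with $w=e$ needs at least $2^{\nu/24-4}$ iterations from every starting point with a nonpositive entry among its last $\nu/2$ coordinates. This includes the origin, and it includes a standard Gaussian starting point with probability $1-2^{-\nu/2}$.*

*Proof* Write (7) with $p=6$ as $\tilde Ax-\tilde b=|x|$; its order is $\nu/2$. Take $x^0$ from Theorem 2 for $w=e$, and let $\hat x$ be a vertex solution of the linear program at $x^0$. Let $a(x)$ be the sum of the slacks of the constraints active at $\hat x$. This affine function is nonnegative on $\tilde S$ and vanishes there only at $\hat x$. Choose $W>0$ such that

$$Wa(x)>e^T(\tilde A\hat x-\tilde b+|\hat x|)\qquad\text{for all vertices }x\ne\hat x.$$

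Vertices of a rational polyhedron have polynomial size [16], so $W$ can be taken of polynomial size. Append the equations

$$2y_l-Wa(x)-1=|y_l|,\qquad l=1,\dots,\nu/2.$$

The new matrix is block triangular with diagonal blocks $\tilde A$ and $2I$, so the new AVE is regular. In the coordinates $x$ and $t_l=y_l-Wa(x)-1$, its feasible set is $\tilde S\times\{t\ge0\}$. Thus its vertices and their adjacency are those of $\tilde S$, with $t=0$.

At a point with sign vector $(d,d')$, the objective of the linear program is

$$e^T\big(\tilde Ax-\tilde b-\operatorname{diag}(d)x\big)+\sum_l(2-d_l')t_l+\big(Wa(x)+1\big)\sum_l(1-d'_l).$$

The first term is nonnegative on $\tilde S$. At the starting point, $\sum_l(1-d'_l)\ge1$. By the choice of $W$, the only optimal vertex is therefore $x=\hat x$, $t=0$.

From then on $y>0$, so $d'=e$ and the algorithm runs as on (7). Replace its first move by the move from $x^0$ to $\hat x$. A run that reaches the solution in $k$ iterations then gives a descent sequence from $x^0$ with at most $2k$ moves. By Theorem 2, $k\ge2^{m-2}=2^{\nu/24-4}$. □

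## 5 Some cases with short descent paths

In this last section, $A$ is any matrix with $[A-I,A+I]$ regular. We show that the lower bounds have the right order, and that their quantifiers cannot be exchanged. The first observation uses the classical path of Katzenelson [10].

**Proposition 1** *For a norm of the residual, every point has a descent path with at most $2^n$ segments. The same holds for $f_w$ and every point of $S$.*

*Proof* Consider $x(t)=\phi^{-1}(b+tr(x^0))$ as $t$ decreases from $1$ to $0$. The merit function is proportional to $t$. On each orthant, $\phi$ is linear and its image is convex. Hence the path meets each orthant in at most one segment. □

Together with Theorem 1, this determines the worst-case number of segments as $2^{\Theta(n)}$, even when the best norm is chosen for each matrix.

**Proposition 2** *Let $b$ be given.*

(i) *There is a merit function of type (a), depending on $b$, for which the segment from any point to $x^\star$ is a descent path.*

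(ii) *For every $x^0\in S$ there is $w>0$ such that the segment from $x^0$ to $x^\star$ is a descent path for $f_w$.*

*Proof* For (i), take $\Psi(r)=\|\phi^{-1}(b+r)-x^\star\|$. Then $\Theta(x)=\|x-x^\star\|$.

For (ii), let $h=x^0-x^\star\ne0$. By regularity, $|(Ah)_i|>|h_i|$ for some $i$. So the slacks $z_i^+$ and $z_i^-$ change strictly, and in the same direction, along the segment. One of them vanishes at $x^\star$ and is nonnegative at $x^0$, so both decrease. Hence $r_i=\min(z_i^+,z_i^-)$ decreases at a rate bounded away from zero. The other residuals are Lipschitz, and it suffices to take $w_i$ large and $w_j=1$ for $j\ne i$. □

Thus $b$ must be allowed to depend on the merit function in Theorem 1, and $x^0$ must be allowed to depend on $w$ in Theorem 2.

Note finally that the AVEs with the matrix (3) are not hard in themselves. The first block expresses $v_0$ as an increasing function of $u_0$, and the second expresses $u_0$ as a decreasing function of $v_0$. So they reduce to one monotone scalar equation, to which bisection applies. The exponential cost comes from the requirement of descent.
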